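# The Price of a Shared Calibration Set in Conformal Data Contamination Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A data buyer can screen $K$ data agents by comparing a batch from each with one trusted calibration set. Each batch of conformal p-values is combined into a contamination p-value, and the Benjamini–Hochberg (BH) procedure is applied at level $\alpha$. For monotone combinations the resulting p-values are positively associated, so sharing the calibration set looks harmless. We ask how much it can cost. At every contamination threshold, we show that the worst-case false discovery rate (FDR) over exactly calibrated monotone tests is $1-\Theta(K^{-\alpha/(1-\alpha)})$. This is also the sharp rate for BH under positive association in general.

The failure reaches specific tests. The Quantile test controls the FDR at threshold zero, but at every positive threshold its worst-case FDR exceeds $\alpha$, by a factor at least of order $\sqrt{\log(1/\alpha)}$. At threshold zero, breaking the ties of the Storey statistic can raise the FDR from at most $\alpha$ to nearly one.

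## 1 Introduction

A learner with little local data may buy more from external agents, and would like to know beforehand whose data resemble its own. Vejling et al. (2025) proposed *conformal data contamination tests* for this purpose. Trusted data are scarce in this setting, so every agent is compared with the same calibration set. An unrepresentative calibration set then counts against many agents at once.

**Data contamination model:** The buyer's data follow an unknown distribution $P_0$. Agent $k$ supplies $m$ independent observations from $(1-\pi_k)P_0+\pi_kP_k$, where $P_k$ is an outlier distribution. Given a threshold $\pi_{\rm th}\in[0,1)$, the buyer tests $H_0^k:\pi_k\le\pi_{\rm th}$ and excludes the rejected agents. The FDR is the expected fraction of wrongful exclusions among all exclusions.

**Sharing the calibration set:** Vejling et al. show that their Storey p-values are positive regression dependent on a subset (PRDS), so that BH controls the FDR. They expect this to extend to a broad class of tests, including their Quantile, Fisher and Sum tests. All four statistics are monotone in the conformal p-values. We ask what monotonicity actually buys: *if each agent's test is monotone and exactly calibrated, how large can sharing the calibration set make the FDR?*

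**Main contributions:**

- We prove a finite-sample FDR bound for all associated p-values, and hence for all monotone contamination tests.
- We show that one monotone test, used for all agents, matches this bound up to a constant factor in $1-{\rm FDR}$. The worst-case FDR therefore tends to one at every level, with exact exponent $\alpha/(1-\alpha)$.
- We give an explicit lower bound on the worst-case FDR of the Quantile p-value of Vejling et al. at any positive threshold. At $\alpha=0.1$ it is about $0.17$.
- We show that additive statistics $\sum_iG(\hat p_i)$ can have FDR arbitrarily close to one. A small example also shows that the Quantile, Fisher and Sum statistics are not PRDS in general.

**Other related works:** Bates et al. (2023) proved PRDS for single conformal p-values. The closest result for batches is that of Lee et al. (2025), who proved PRDS for quantile tests when $\pi_{\rm th}=0$.

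Under arbitrary dependence, the worst-case FDR of BH is $\min\{1,\alpha\sum_{j\le K}1/j\}$ (Hommel, 1983; Benjamini and Yekutieli, 2001; Guo and Rao, 2008). Benjamini and Yekutieli noted that association differs from PRDS, but we know of no earlier determination of the worst case under association. Finner et al. (2017) showed that exchangeability does not ensure the Simes inequality. Bounds under conditional independence, which covers shared calibration but does not itself impose monotonicity, appear in arXiv:2612.48850.

Recent failures of BH concern two-sided Gaussian tests (Dobriban, 2026), one-sided Gaussian tests with correlations of both signs (Lei, 2026), and weighted conformal p-values (Lim, 2026). The order $\alpha\sqrt{\log(1/\alpha)}$ also occurs in Lei's common-factor model. From Dobriban and Lei we take the idea of letting the false hypotheses move the BH threshold. Our examples are one-sided, unweighted and positively associated.

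## 2 Preliminaries

***Notations:*** We write $[n]=\{1,\dots,n\}$, $\kappa=1-\pi_{\rm th}$ and $\theta=\alpha/(1-\alpha)$, where $\alpha\in(0,1)$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The arrival times of a unit-rate Poisson process are $\Gamma_1<\Gamma_2<\cdots$.

### 2.1 Multiple testing

Given p-values $\hat u_1,\dots,\hat u_K$, let $R=\max\{j:\hat u_{(j)}\le\alpha j/K\}$, with $R=0$ if there is no such $j$. BH rejects the $R$ hypotheses with the smallest p-values. If $V$ of these are true, then ${\rm FDR}=\mathbb E[V/\max(R,1)]$. With $K_0$ true hypotheses and valid PRDS p-values, ${\rm FDR}\le\alpha K_0/K$ (Benjamini and Yekutieli, 2001).

A random vector is *associated* if any two bounded, coordinatewise nondecreasing functions of it have nonnegative covariance. Nondecreasing functions of independent real variables are associated (Esary et al., 1967).

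### 2.2 Conformal p-values

The score function is fitted on separate data and is continuously distributed under $P_0$. Small scores indicate outliers. After the probability integral transform, all scores lie in $[0,1]$ and inlier scores are uniform.

Let $S=(S_1,\dots,S_n)$ be the calibration scores, with order statistics $S_{(r)}$ and $S_{(n+1)}=1$. Let $S_1^k,\dots,S_m^k$ be the scores of agent $k$. All scores are independent. The conformal p-values are
$$\hat p_i^k=\frac{1+\#\{j\in[n]:S_j\le S_i^k\}}{n+1}.$$
If all outliers score below all inliers, an agent with contamination factor $\pi$ has score distribution
$$Q_\pi=\pi\delta_0+(1-\pi)\,{\rm Unif}(0,1).$$

## 3 Screening procedure with monotone tests

A *monotone statistic* is a symmetric, coordinatewise nondecreasing function $T$ of $(\hat p_1,\dots,\hat p_m)$. The examples in Vejling et al. are
$$T^{\rm storey}=\sum_{i=1}^m\mathbf 1[\hat p_i>\lambda],\qquad T^{\rm quantile}=(n+1)\hat p_{(m-i_0)},\qquad T_G=\sum_{i=1}^mG(\hat p_i),$$
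with $G$ nondecreasing. The last family contains the Fisher and Sum statistics.

Let $F_T$ be the distribution function of $T$ when the agent's scores follow $Q_{\pi_{\rm th}}$. We call $F_T(T)$ the *exact p-value*. It is valid, because every null score distribution stochastically dominates $Q_{\pi_{\rm th}}$. The Storey and Quantile p-values of Vejling et al. are the exact p-values of their statistics.

**Procedure 1.**

1. Compute $T_k=T(\hat p_1^k,\dots,\hat p_m^k)$ for each $k\in[K]$.
2. Set $\hat u_k=F_T(T_k)$.
3. Exclude the agents rejected by BH at level $\alpha$.

The $\hat u_k$ are nondecreasing functions of the independent variables $-S_j$ and $S_i^k$, so they are associated. For fixed $\pi_{\rm th}$, let ${\rm FDR}^*(K,\alpha)$ be the supremum of the FDR of Procedure 1 over $n$, $m$, monotone statistics and data distributions.

**Limitations:** Our results are worst-case statements. The large violations need very many agents, and we do not claim that they are typical. For the Quantile test we prove a lower bound without a matching upper bound. Our upper bound does not cover scores fitted to the test batches.

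## 4 Main results

We begin with the guarantee that association provides.

**Theorem 4.1.** *Let $\hat u_1,\dots,\hat u_K$ be associated, and suppose that $\mathbb P(\hat u_k\le t)\le t$ for every true hypothesis and every $t\in[0,1]$. Put $\alpha_0=\alpha K_0/K$ and $\theta_0=\alpha_0/(1-\alpha_0)$. Then BH satisfies*
$${\rm FDR}\le1-\prod_{j=1}^K\Big(1+\frac{\theta_0}{j}\Big)^{-1}\le1-(eK)^{-\theta}.$$

*Proof.* See Section A.1. ∎

The bound is always below one, whereas under arbitrary dependence the FDR can equal one for finite $K$. The next theorem shows that contamination tests enjoy essentially no further protection.

**Theorem 4.2.** *There are finite constants $C_\alpha$, with $C_\alpha\to1$ as $\alpha\to0$, such that for every $\pi_{\rm th}\in[0,1)$ and $K\ge2$,*
$$(eK)^{-\alpha/(1-\alpha)}\ \le\ 1-{\rm FDR}^*(K,\alpha)\ \le\ C_\alpha K^{-\alpha/(1-\alpha)}.$$
*The second inequality holds even if all agents are required to have score distribution $Q_{\pi_{\rm th}}$. Both inequalities also hold for the worst case over all associated valid p-values.*

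*Proof.* See Section A.2. ∎

*Remark 4.3.* Monotone statistics can extract two kinds of randomness from a batch. Some statistics are almost identical across agents, while others are almost independent across agents. We use the first kind to create rare common shocks at every scale, and the second to decide which agents a shock hits.

*Remark 4.4.* If $K\to\infty$ and $\alpha\log K\to q\in(0,\infty)$, then Theorem 4.2 gives ${\rm FDR}^*\to1-e^{-q}$. Hence the Benjamini–Yekutieli correction with target $0.1$ has limiting worst-case FDR $0.095$. Monotonicity saves almost none of the logarithmic correction.

We now turn to the Quantile test, which controls the FDR when $\pi_{\rm th}=0$ (Lee et al., 2025).

**Theorem 4.5.** *Fix $\pi_{\rm th}\in(0,1)$ and $\eta\in[0,1-\pi_{\rm th})$. Run Procedure 1 with $T^{\rm quantile}$ and $i_0=\lfloor\eta m\rfloor$. The supremum of its FDR over $n,m,K$ and data distributions is at least*
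$$\Psi(\alpha)=\mathbb E\left[\frac{\alpha}{\alpha+(1-\alpha)e^{-Z^2/2}}\right]>\alpha,\qquad Z\sim N(0,1).$$
*It suffices to consider agents with score distributions $Q_{\pi_{\rm th}}$ and $Q_{\pi_1}$, for a single $\pi_1>\pi_{\rm th}$ in each configuration. As $\alpha\to0$,*
$$\Psi(\alpha)\sim2\sqrt2\,\varphi(0)\,\alpha\sqrt{\log(1/\alpha)}.$$

*Proof.* See Section A.3. ∎

*Remark 4.6.* At threshold zero, a smaller p-value from a null agent is stronger evidence that the calibration scores are high. At a positive threshold, the smallest p-values can instead come from a batch with unusually many outliers, which says little about the calibration set. Moderately small p-values then say more about it than the smallest ones do. This reverses the ordering that PRDS requires.

Finally, additive statistics already suffice for complete failure.

**Theorem 4.7.** *Let $\pi_{\rm th}=0$ and let all agents be uncontaminated. For every $\alpha\in(0,1)$ and $\varepsilon>0$, there are $n,m,K$ and a nondecreasing $G$ such that Procedure 1 with $T_G$ has ${\rm FDR}>1-\varepsilon$. Moreover, $T_G$ can be chosen to refine a Storey statistic, in the sense that a smaller Storey count always gives a smaller $T_G$.*

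*Proof.* See Section A.4. ∎

**Selecting the test:** The Storey statistic sees the calibration set through a single order statistic and can be used with BH. Its guarantee need not survive data-dependent tie-breaking. The guarantee for the Quantile statistic does not extend to positive thresholds. Any other monotone statistic needs either its own dependence analysis or a level adjusted through Theorem 4.1.

## 5 Numerical example and analysis

At $\alpha=0.1$, $0.05$ and $0.01$, the bound $\Psi(\alpha)$ is approximately $0.17$, $0.096$ and $0.024$. It applies to the choice $i_0=\lfloor m/3\rfloor$ of Vejling et al. whenever $0<\pi_{\rm th}<2/3$.

A violation can also be computed exactly with two agents. Take $n=38$, $m=1$, $\pi_{\rm th}=1/40$ and $\alpha=0.1$, and let both agents follow $Q_{1/40}$. An agent with rank $r=39\hat p_1$ has exact p-value $(r+1)/40$. Thus BH rejects something exactly when one rank equals $1$ or both ranks are at most $3$.

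Given $S$, an agent has rank $1$ with probability $a=(1+39S_{(1)})/40$, and rank at most $3$ with probability $b=(1+39S_{(3)})/40$. We condition on $S$, as in the two-test calculation of Lim (2026). We have $\mathbb Eb=2\mathbb Ea=0.1$ and ${\rm Cov}(S_{(i)},S_{(j)})=i(39-j)/(39^2\cdot40)$ for $i\le j$. Therefore
$${\rm FDR}=\mathbb E[2a-a^2+(b-a)^2]=0.1+{\rm Var}(b)-2\,{\rm Cov}(a,b)=0.1+\frac{36}{40^3}>\alpha.$$
For $m=1$, the Quantile, Fisher and Sum statistics are strictly increasing functions of the rank. Such transformations preserve PRDS, so none of the three is PRDS here.

## 6 Conclusion

Exact calibration and monotonicity do not make it safe to share a calibration set. In the worst case the FDR approaches one at the rate $K^{-\alpha/(1-\alpha)}$, the fastest that association permits. A positive contamination threshold is itself enough to break the Quantile test. The exact worst cases for the Quantile, Fisher and Sum tests individually remain open.

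## A Theoretical details and proofs

### A.1 The bound under association

*Proof of Theorem 4.1.* We insert one correlation inequality into the summation argument of Benjamini and Yekutieli (2001).

Let $V_j$ be the number of true hypotheses with $\hat u_k\le\alpha j/K$. As functions of the p-values, $V_j$ is nonincreasing and $\mathbf 1[R\le j]$ is nondecreasing. Also $V\le V_j$ on $\{R\le j\}$. By association,
$$\mathbb E\big[V\mathbf 1[R\le j]\big]\le\mathbb E[V_j]\,\mathbb P(R\le j)\le\alpha_0\,j\,\mathbb P(R\le j).\tag{A.1}$$

Put $f_i=\mathbb E[V\mathbf 1[R=i]]/i$ for $i\in[K]$, and $s_j=1-\sum_{i>j}f_i$. Then $s_0=1-{\rm FDR}$ and $s_K=1$. Since $f_i\le\mathbb P(R=i)$, we have $\mathbb P(R\le j)\le s_j$. The left side of (A.1) equals $\sum_{i\le j}if_i=js_j-\sum_{i=0}^{j-1}s_i$. Using $1/(1-\alpha_0)=1+\theta_0$, we obtain
$$s_j\le\frac{1+\theta_0}{j}\sum_{i=0}^{j-1}s_i,\qquad j\in[K].$$

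The sequence $g_j=\prod_{i\le j}(1+\theta_0/i)$, with $g_0=1$, satisfies this recursion with equality, because $jg_j-(j-1)g_{j-1}=(1+\theta_0)g_{j-1}$. Induction gives $s_j\le s_0g_j$, and $j=K$ gives $s_0\ge1/g_K$. Finally, $g_K\le\exp(\theta\sum_{j\le K}1/j)\le(eK)^\theta$. ∎

### A.2 Sharpness for monotone contamination tests

Fix $K$ and $\pi_{\rm th}$, and let all agents follow $Q_{\pi_{\rm th}}$. Applying the same $d$ monotone statistics to every agent produces a law on $(\mathbb R^d)^K$. Call a law *attainable* if it is a weak limit of such laws, where $n$, $m$ and the statistics may vary.

Attainable laws are closed under weak limits. They are also closed under applying the same continuous nondecreasing map to every agent's vector.

**Lemma A1.** *Let $W_1,\dots,W_J,\xi_1,\dots,\xi_K$ be independent uniform variables. The law in which agent $k$ has the vector $(W_1,\dots,W_J,\xi_k)$ is attainable.*

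*Proof.* Fix $d$, $c>0$ and $\delta\in(0,1)$. Put $m=\lceil cn/\kappa\rceil$, $v_i=\delta^i$ and $r_i=\lfloor n(1-v_i)\rfloor$ for $i\in[d]$. Let $N_i^k$ be the Storey count of agent $k$ at $\lambda=r_i/(n+1)$. It counts the scores that are at least $S_{(r_i)}$. With $U_i=1-S_{(r_i)}$,
$$\frac{N_i^k-m\kappa v_i}{\sqrt{m\kappa v_i}}=\sqrt{\frac{m\kappa}{v_i}}\,(U_i-v_i)+\frac{N_i^k-m\kappa U_i}{\sqrt{m\kappa v_i}}.$$

Let $n\to\infty$. Apply the central limit theorem for order statistics to the first term, and the multinomial central limit theorem, conditionally on $S$, to the second. The array converges to $\sqrt c\,X_i+X_i^k$, where $X,X^1,\dots,X^K$ are independent centered Gaussian vectors with
$${\rm Cov}(X_i,X_l)=\frac{v_i\wedge v_l-v_iv_l}{\sqrt{v_iv_l}},\qquad{\rm Cov}(X_i^k,X_l^k)=\frac{v_i\wedge v_l-\kappa v_iv_l}{\sqrt{v_iv_l}}.$$
Both matrices tend to the identity as $\delta\to0$. After rescaling, for every $d$ and $\rho\in(0,1)$ the law of
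$$Z_i^k=\sqrt\rho\,X_i+\sqrt{1-\rho}\,X_i^k$$
is attainable, where all $X_i$ and $X_i^k$ are now independent standard normal variables.

Take $d=J+M$ and map the vector of agent $k$ to
$$\big(\Phi(Z_1^k),\dots,\Phi(Z_J^k),\Xi_k\big),\qquad\Xi_k=\max_{J<i\le J+M}\Phi(Z_i^k)^M.$$
The vector $(\Xi_k)_k$ is independent of the other coordinates.

We now use the asymptotic independence of Gaussian maxima (Sibuya, 1960). For $k\ne l$, as $z\to\infty$,
$$\mathbb P(Z_1^k>z,\ Z_1^l>z)\le1-\Phi\big(z\sqrt{2/(1+\rho)}\big)=o\big(1-\Phi(z)\big).$$
For $y_1,\dots,y_K\in(0,1)$, the Bonferroni inequalities therefore give, as $M\to\infty$,
$$\mathbb P(\Xi_k\le y_k\text{ for all }k)=\Big(1+\frac{\sum_k\log y_k}{M}+o(1/M)\Big)^M\longrightarrow\prod_ky_k.$$
So the $\Xi_k$ become independent uniform variables. Letting $\rho\to1$ afterwards makes the first $J$ coordinates common to all agents. ∎

*Proof of Theorem 4.2.* The first inequality is Theorem 4.1. For the second we use common shocks in the spirit of Marshall and Olkin (1967), with one shock for each BH critical value as in Hommel (1983).

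*Step 1: an ideal model.* Let $J=\lfloor K/2\rfloor$. For $j\in[J]$ put
$$x_j=j+j^{3/4}\le K,\qquad b_j=\frac{\alpha}{x_j-\alpha(j-1)}\in(0,1).$$
With the variables of Lemma A1, define
$$T_k=\min\{j\in[J]:W_j\le b_j,\ \xi_k\le x_j/K\},\tag{A.2}$$
where $\min\emptyset=J+1$. This is nondecreasing in $(W_1,\dots,W_J,\xi_k)$.

We have $\mathbb P(T_k\le j)=\mu_j/K$, where $\mu_j=\mathbb E\max\{x_i:i\le j,\ W_i\le b_i\}$ and an empty maximum is zero. Conditioning on $W_j$ gives $\mu_j=\mu_{j-1}+b_j(x_j-\mu_{j-1})$. By induction $\mu_j=\alpha j$, so
$$\mathbb P(T_k\le j)=\alpha j/K.$$

*Step 2: a crossing is likely.* Let $\mathcal E$ be the event that, for some $j\in[J]$, at least $j$ agents have $T_k\le j$. Call $j$ *full* if at least $j$ of the $\xi_k$ are at most $x_j/K$. By the Chernoff bound,
$$\mathbb P(j\text{ is not full})\le\exp\Big(-\frac{(x_j-j)^2}{2x_j}\Big)\le e^{-\sqrt j/4}.$$

Let $\Lambda$ be the largest index in $[J]$ that is not full, or $0$ if there is none. It is independent of the $W_j$. The event $\mathcal E$ occurs if $W_j\le b_j$ for some $j>\Lambda$. Also
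$$b_j\ge\frac{\alpha}{(1-\alpha)j+2j^{3/4}}\ge\frac\theta j-2\theta(1+\theta)j^{-5/4}.$$
Using $\sum_jj^{-5/4}\le5$ and $J+1\ge K/2$, we get
$$\mathbb P(\mathcal E^c)\le\mathbb E\exp\Big(-\sum_{j=\Lambda+1}^Jb_j\Big)\le e^{10\theta(1+\theta)}\,\mathbb E\Big(\frac{\Lambda+1}{J+1}\Big)^\theta\le C_\alpha K^{-\theta},$$
where
$$C_\alpha=2^\theta e^{10\theta(1+\theta)}\Big(1+\sum_{j\ge1}\big((j+1)^\theta-1\big)e^{-\sqrt j/4}\Big).$$
This constant is finite, and it tends to one as $\alpha\to0$ by dominated convergence.

*Step 3: transfer to a contamination test.* Replace $x_j/K$ in (A.2) by $(1-\varepsilon)x_j/K$, keeping $b_j$ unchanged, and call the corresponding event $\mathcal E_\varepsilon$. Then $\mathbb P(T_k\le j)=(1-\varepsilon)\alpha j/K$, and $\mathbb P(\mathcal E_\varepsilon)\to\mathbb P(\mathcal E)$ as $\varepsilon\to0$.

Apply this modified rule to the approximating statistics from Lemma A1. The result is a sequence of monotone statistics $T$. The discontinuities of the rule have probability zero in the ideal model, so the joint law of $(T_1,\dots,T_K)$ converges to the ideal one.

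Eventually $F_T(j)\le\alpha j/K$ for all $j\in[J]$. From then on, BH makes a rejection whenever at least $j$ agents have $T_k\le j$ for some $j\in[J]$. All hypotheses are true, so the FDR is the probability of a rejection. Hence ${\rm FDR}^*\ge\mathbb P(\mathcal E_\varepsilon)$, and we let $\varepsilon\to0$.

These p-values are associated, which together with Theorem 4.1 proves the last assertion. ∎

### A.3 The Quantile test

We first record a limit for many agents, using the conditioning approach of Finner et al. (2007).

Fix $n$, $m$, a monotone statistic $T$, $w\in[0,1)$ and $\pi_1>\pi_{\rm th}$. Let $\lfloor wK\rfloor$ agents follow $Q_{\pi_1}$ and the rest follow $Q_{\pi_{\rm th}}$. For $t$ in the finite range of $T$, let $h_0(t)$ and $h_1(t)$ be $\mathbb P(T\le t\mid S)$ for a null and a non-null agent, respectively. Both are almost surely positive. Define
$$L(t)=\frac{h_0(t)}{F_T(t)},\qquad D(t)=\frac{(1-w)h_0(t)}{(1-w)h_0(t)+wh_1(t)}.$$

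**Lemma A2.** *If $D$ is almost surely nondecreasing, then*
$$\liminf_{K\to\infty}{\rm FDR}\ge\mathbb E\max_t\ D(t)\,\mathbf 1\big[\alpha(1-w)L(t)>D(t)\big].$$

*Proof.* Condition on $S$, and let $N(t)$ be the number of agents with $T_k\le t$. By the strong law, $N(t)/K\to(1-w)h_0(t)+wh_1(t)$, and the fraction of null agents among them tends to $D(t)$.

If the indicator at $t$ equals one, then eventually $F_T(t)\le\alpha N(t)/K$. The rejection set is then $\{k:T_k\le t'\}$ for some $t'\ge t$. The range of $T$ is finite and $D$ is nondecreasing, so $\liminf V/R\ge D(t)$. Fatou's lemma completes the proof. ∎

The maximum in Lemma A2 is a bounded, lower semicontinuous function of the pairs $\big(D(t),(1-w)L(t)\big)$. We may therefore restrict it to finitely many $t$ and pass to weak limits without losing the lower bound.

We also use that $(nS_{(r)})_r\to(\Gamma_r)_r$ in finite-dimensional distributions, and that
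$$\mathbb E(nS_{(r)})^j=\frac{n^j}{(n+1)\cdots(n+j)}\,\mathbb E\Gamma_r^j\le\mathbb E\Gamma_r^j.\tag{A.3}$$

*Proof of Theorem 4.5.* Denote the supremum in the theorem by $\mathcal F$. The event $T^{\rm quantile}\le r$ means that at most $i_0$ scores are at least $S_{(r)}$. Under $Q_\pi$, its conditional probability is $H_\pi(S_{(r)})$, where
$$H_\pi(x)=\mathbb P\big({\rm Bin}(m,(1-\pi)(1-x))\le i_0\big).$$

*Step 1: $D$ is nondecreasing.* Let $Y$ be the logarithm of a ${\rm Beta}(i_0+1,m-i_0)$ variable. Then
$$H_\pi(x)=\mathbb P\big(Y>\log(1-\pi)+\log(1-x)\big).$$
The density of $Y$ is proportional to $e^{(i_0+1)y}(1-e^y)^{m-i_0-1}$ on $y<0$. It is log-concave, and hence so is the survival function. It follows that $H_{\pi_1}(x)/H_{\pi_{\rm th}}(x)$ is nonincreasing in $x$, so Lemma A2 applies.

*Step 2: the behaviour of $H_\pi$ near zero.* Fix $\pi\in(0,1-\eta)$ and let $I\sim{\rm Bin}(m,1-\pi)$. A change of measure gives
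$$\frac{H_\pi(x)}{H_\pi(0)}=\mathbb E\Big[(1-x)^I\Big(1+\frac{1-\pi}{\pi}x\Big)^{m-I}\ \Big|\ I\le i_0\Big]\le e^{mx/\pi}.\tag{A.4}$$
For $1\le i\le i_0$,
$$\frac{\mathbb P(I=i-1)}{\mathbb P(I=i)}\le\frac{\eta\pi}{(1-\eta)(1-\pi)}<1.$$
So, given $I\le i_0$, we have $I/m\to\eta$ in probability. Bounded convergence yields
$$\frac{H_\pi(y/m)}{H_\pi(0)}\longrightarrow e^{c(\pi)y},\qquad c(\pi)=\frac{1-\pi-\eta}{\pi}>0.\tag{A.5}$$
The convergence is locally uniform in $y\ge0$, since the functions are monotone and the limit is continuous.

*Step 3: choice of the agents.* Write $c=c(\pi_{\rm th})$ and fix $0<\beta<c\pi_{\rm th}/2$. Choose $\pi_1\in(\pi_{\rm th},1-\eta)$ with $c(\pi_1)=(1-\beta/2)c$. Set $m=\lfloor\beta n/c\rfloor$, and choose $w$ so that
$$\frac{wH_{\pi_1}(0)}{(1-w)H_{\pi_{\rm th}}(0)}=\frac{1-\alpha}{\alpha}.$$

Let $n\to\infty$. We have $H_{\pi_1}(0)=H_{\pi_{\rm th}}(x_1)$ with $x_1=1-(1-\pi_1)/\kappa>0$. By (A.5) and monotonicity, $H_{\pi_1}(0)/H_{\pi_{\rm th}}(0)\to\infty$. Hence $w\to0$.

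Also by (A.5), $H_{\pi_{\rm th}}(S_{(r)})/H_{\pi_{\rm th}}(0)$ converges in law to $e^{\beta\Gamma_r}$. By (A.3), (A.4) and the restriction on $\beta$, its second moment is bounded. Its mean therefore tends to $(1-\beta)^{-r}$. The corresponding ratio for $\pi_1$ converges to $e^{(\beta-\beta^2/2)\Gamma_r}$. Thus, jointly over finitely many $r$,
$$L(r)\longrightarrow(1-\beta)^re^{\beta\Gamma_r},\qquad D(r)\longrightarrow\psi(\beta^2\Gamma_r),$$
where
$$\psi(s)=\frac{\alpha}{\alpha+(1-\alpha)e^{-s/2}}.$$

*Step 4: a Brownian limit.* Fix a finite set $\mathcal S\subset(0,\infty)$, take $r=\lceil s/\beta^2\rceil$ for $s\in\mathcal S$, and let $\beta\to0$. Jointly over $\mathcal S$,
$$\beta^2\Gamma_r\to s,\qquad r\log(1-\beta)+\beta\Gamma_r\to B_s-s/2,$$
where $B$ is standard Brownian motion. Since $\psi(s)\le\alpha e^{s/2}$, Lemma A2 and the two limits give
$$\mathcal F\ge\mathbb E\max_{s\in\mathcal S}\psi(s)\,\mathbf 1\big[\alpha e^{B_s-s/2}>\psi(s)\big]\ge\mathbb E\max_{s\in\mathcal S}\psi(s)\,\mathbf 1[B_s>s].$$

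Let $\mathcal S$ increase to the positive rationals. As $\psi$ is continuous and increasing, we obtain $\mathcal F\ge\mathbb E\psi(\sigma)$, where $\sigma=\sup\{s:B_s>s\}$. By time inversion, $1/\sigma$ is the first passage time of a Brownian motion above $1$. Hence $\sigma$ has the law of $Z^2$, and $\mathcal F\ge\Psi(\alpha)$.

Finally, $\psi(s)>\alpha$ for $s>0$, and
$$\frac{\Psi(\alpha)}\alpha=\varphi(0)\int_{\mathbb R}\frac{dz}{1-\alpha+\alpha e^{z^2/2}}.$$
Substitute $z=y\sqrt{2\log(1/\alpha)}$. The integrand becomes $(1-\alpha+\alpha^{1-y^2})^{-1}$, which tends to $\mathbf 1[|y|<1]$ almost everywhere. For $\alpha\le1/2$ it is at most $\min\{2,2^{1-y^2}\}$. Dominated convergence gives the stated asymptotics. ∎

### A.4 Additive statistics

*Proof of Theorem 4.7.* Fix integers $d\ge1$ and $N\ge2$. Put $m=N^d$, take $n>m^2$, and define
$$G(p)=(m+1)^{\min\{(n+1)p,\ m^2+1\}}.$$
Each power of $m+1$ exceeds any sum of $m$ smaller powers. So $T_G$ orders batches first by the number of ranks $(n+1)\hat p_i$ above $m^2$. This number is the Storey count at $\lambda=m^2/(n+1)$.

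For $a\in[m]$, let
$$t_a=(m-a)(m+1)^{m^2+1}+a(m+1)^{a^2}.$$
Then $T_G\le t_a$ holds in exactly two cases:

- more than $a$ scores lie below $S_{(m^2)}$;
- exactly $a$ scores lie below $S_{(m^2)}$, and all of these lie below $S_{(a^2)}$.

Consequently,
$$h_0(t_a)=\binom ma S_{(a^2)}^a+O\big(S_{(m^2)}^{a+1}\big),$$
with an implied constant depending only on $m$. Multiply by $n^a$ and let $n\to\infty$, using (A.3) for the means. Jointly in $a$,
$$L(t_a)\longrightarrow\Gamma_{a^2}^a\big/\mathbb E\Gamma_{a^2}^a.$$

As $a\to\infty$,
$$a\log\frac{\Gamma_{a^2}}{a^2}=\frac{\Gamma_{a^2}-a^2}{a}+o_{\mathbb P}(1),\qquad\frac{\mathbb E\Gamma_{a^2}^a}{a^{2a}}=\prod_{j=0}^{a-1}\Big(1+\frac j{a^2}\Big)\to e^{1/2}.$$
Take $a=N,N^2,\dots,N^d$ and let $N\to\infty$. By the central limit theorem and the independence of Poisson increments, the variables $(\Gamma_{a^2}-a^2)/a$ converge to independent standard normal variables $Z_1,\dots,Z_d$. The corresponding ratios converge to $e^{Z_i-1/2}$.

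Apply Lemma A2 with $w=0$, so that $D\equiv1$. The supremum of the FDR over these constructions is at least
$$\mathbb P\Big(\max_{i\le d}e^{Z_i-1/2}>1/\alpha\Big)=1-\Phi\big(\tfrac12+\log(1/\alpha)\big)^d.$$
This tends to one as $d\to\infty$. ∎

## References

- Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.
- Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.
- Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
- Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38.
- Finner, H., Dickhaus, T. and Roters, M. (2007). Dependency and false discovery rate: asymptotics. *Ann. Statist.* 35.
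- Finner, H., Roters, M. and Strassburger, K. (2017). On the Simes test under dependence. *Statist. Papers* 58.
- Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* 138.
- Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical J.* 25.
- Lee, Y., Dobriban, E. and Tchetgen Tchetgen, E. (2025). Finding distributions that differ, with false discovery rate control. arXiv:2505.13769.
- Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.
- Lim, R. (2026). Almost controlled: the FDR of Benjamini–Hochberg on weighted conformal p-values. arXiv:2611.21509.
- Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. *J. Amer. Statist. Assoc.* 62.
- *Sharp false discovery rate bounds for the Benjamini–Hochberg procedure under conditional independence.* arXiv:2612.48850.
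- Sibuya, M. (1960). Bivariate extreme statistics, I. *Ann. Inst. Statist. Math.* 11.
- Vejling, M. V., Pandey, S. R., Biscio, C. A. N. and Popovski, P. (2025). Conformal data contamination tests for in-distribution data acquisition. arXiv:2507.13835.
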